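# Low discrepancy versus even spacing in crawling schedules

Claude

*Autonomous unpublished manuscript*

A crawler that polls one page per time slot must turn target rates into a sequence. Azar et al. [(2018) *Proc Natl Acad Sci USA* 115:8099–8103] do so with a low-discrepancy rule, whereas the freshness they aim for is that of evenly spaced polls. We show that these two goals conflict, and we determine the worst-case tradeoff up to a logarithmic factor. For every finite vector of positive rates $\rho$ with sum 1 and every $0<\eta\le 1/2$, some schedule has discrepancy $O(\eta^{-1/2}\log(1/\eta))$ and keeps every gap of every page $i$ within relative error $\eta+O(\rho_i^{2/3})$ of $1/\rho_i$. The constants are absolute, and both exponents are optimal. In particular, there are instances on which discrepancy 1 forces some arbitrarily slow page to lose a fixed fraction of its freshness. We also treat rates that vary arbitrarily over $H$ slots and are known in advance. For these, a randomized polynomial-time algorithm spaces each page's polls by $1\pm\eta$ units of accumulated rate, away from the ends of the horizon and up to shifts of $O(\eta^{-1/2}\log^{3/2}H)$ slots, with discrepancy of that same order.

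web crawling | derandomization | discrepancy | chairman assignment

A refresh policy decides how often each page is polled and when. Cho and Garcia-Molina (ref. 1) posed the first decision as an optimization problem, and Azar, Horvitz, Lubetzky, Peres, and Shahaf (ref. 2) solved its randomized version in near-linear time. For the second decision, ref. 2 uses the earliest-deadline-first rule. As in Tijdeman's chairman assignment theorem (refs. 3 and 4), this rule keeps the number of polls of each page within 1 of its target at all times.

The benefit of derandomizing, however, is computed in ref. 2, equation 6, for polls that are evenly spaced. Accurate counts do not imply even spacing: they allow a page of period $T$ to have gaps anywhere between about $0$ and $2T$. One might expect a better rule to provide both. We prove that no rule does, and we find how much accuracy in the counts must be given up. For slowly polled pages, discrepancy $D$ permits relative gap error $D^{-2+o(1)}$ on every instance, and nothing better on some.

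Even spacing has been studied separately. Kempe, Schulman, and Tamuz (ref. 5) showed that any rates can be realized with each page's longest gap at most 3 times its shortest. Frisch, Hann-Caruthers, and Vahidi Ferdowsi (ref. 6) reduced 3 to the optimal 2 and showed that the ratio can tend to 1 as the largest rate tends to 0. When all rates are at most $\delta$, Fetik (ref. 7) brings the longest gaps within a factor $1+O(\delta\log^3(2/\delta))$ of the periods, allowing short gaps and altered frequencies. The guarantees close to 1 in these works require every rate to be small. Our bound for a page does not depend on the other rates or on the number of pages. This matters because the conflict with discrepancy arises when fast and slow pages share a crawler.

Our construction gives each page a clock with a slowly drifting offset and fixes the binary digits of the offsets by vector balancing. Several ingredients have earlier sources. Random offsets appear in refs. 5 and 8, matching polls to slots in refs. 3 and 5, and grouping rates within a factor of 2 in ref. 6. Ref. 7 varies phases to cancel counting errors, and ref. 9 chooses offsets block by block with discrepancy methods, for broadcast scheduling. Our lower bound is a quantitative relative of the root-of-unity proof that the integers cannot be partitioned into two or more progressions with distinct differences (see ref. 10).

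> **Significance**
>
> Keeping cumulative counts close to their targets is a standard way to derandomize a schedule. For crawling, what matters is the spacing between visits. We show that the first requirement can rule out the second, and we identify the exchange rate between them. Once the counts may drift by a bounded amount, all sufficiently slow pages can simultaneously receive nearly the freshness of perfectly periodic polling, whatever the other rates are.

## Evenly Spaced Derandomization

Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

**Constant Rates.** Pages $1,\dots,n$ have rates $\rho_i>0$ with $\sum_i\rho_i=1$, and periods $T_i=1/\rho_i$. Page $i$ lies in *octave* $r$ if $2^r\le T_i<2^{r+1}$. A schedule $\omega_1,\omega_2,\dots$ polls page $\omega_t$ in slot $t$. Let $N_i(t)$ count the polls of $i$ in slots $1,\dots,t$. The schedule has *frequencies* $\rho$ if $N_i(t)/t\to\rho_i$ for all $i$. A *gap* of page $i$ is the distance between two consecutive polls of it. The *discrepancy* of the schedule and the *jitter* of page $i$ are

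$$\sup_{i,t}|N_i(t)-\rho_it|\qquad\text{and}\qquad J_i=\sup_{\text{gaps }g\text{ of }i}|g/T_i-1|.$$

Suppose that page $i$ changes at Poisson rate $\Delta_i>0$. During a gap of length $g$ it is fresh for expected time $h_i(g)=(1-e^{-\Delta_ig})/\Delta_i$. Perfectly even polls would keep it fresh a fraction $\rho_ih_i(T_i)$ of the time, which is the value assigned to it in ref. 2, equation 6. For a schedule with frequencies $\rho$, the *loss* of page $i$ is

$$L_i=1-\frac1{\rho_ih_i(T_i)}\liminf_{H\to\infty}\frac1H\int_0^H\mathbb P(i\text{ is fresh at time }t)\,dt.$$

**Problem 1 (Constant Rates).** INPUT: *Rates $\rho$ and a bound $D$.*

OUTPUT: *A schedule of discrepancy at most $D$ whose jitters and losses are as small as possible.*

**Time-Varying Rates.** Tijdeman's theorem allows a different probability vector $p(t)$ in every slot. Let $P_i(t)=\sum_{\tau\le t}p_i(\tau)$, with $P_i(0)=0$, and interpolate linearly between integers. Even spacing now means that $P_i$ grows by about 1 between consecutive polls of $i$.

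**Problem 2 (Time-Varying Rates).** INPUT: *Probability vectors $p(1),\dots,p(H)$ on $n$ pages, where $H\ge2$, and $0<\eta\le1/2$.*

OUTPUT: *A sequence $\omega_1,\dots,\omega_H$ and a small integer $D\ge1$ such that, for every page $i$:*

*i) $|N_i(t)-P_i(t)|\le D$ for $t=1,\dots,H$.*

*ii) If $D<t<t'\le H-D$ are slots with $P_i(t')-P_i(t)\ge1+\eta$, then $i$ is polled in $[t-D,t'+D]$.*

*iii) If $i$ is polled in two slots $D<t<t'\le H-D$, then $P_i(t'+D)-P_i(t-D)\ge1-\eta$.*

**Solution.** The first theorem has no dependence on the number of pages or on time.

**Theorem 1.** *Let $\rho$ be any rates, occupying $q$ octaves, and let $0<\eta\le1/2$. There is a schedule of discrepancy at most*

$$C\eta^{-1/2}\min\{q,\log(1/\eta)\}$$

*in which every gap $g$ of every page $i$ satisfies $|g-T_i|\le\eta T_i+CT_i^{1/3}$.*

**Theorem 2.** *Algorithm 1 below solves Problem 2 with $D\le C\eta^{-1/2}\log^{3/2}H$. Its expected number of arithmetic operations is polynomial in $n$, $H$, and $1/\eta$.*

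For the lower bounds we give page $i$ change rate $\Delta_i=\rho_i$ and utility $\mu_i=\rho_i$. Then $\rho$ maximizes both the randomized and the deterministic objective of ref. 2 (equations 5 and 6) at bandwidth 1, since each objective is concave and has equal partial derivatives at $\rho$.

**Theorem 3.** *Let $\Delta_i=\rho_i$ for all $i$.*

*a) For every $D\ge1$ there is $K\le CD^2$ with the following property. For every integer $T\ge4K$ there is an instance with $K+1$ pages, $K$ of them with periods in $[T/2,T]$, such that in every schedule of discrepancy at most $D$, one of these $K$ pages has $L_i\ge cD^{-4}$ and $J_i\ge cD^{-2}$.*

*b) For every sufficiently large integer $T$ there is an instance with all periods in $[T/2,T]$ such that in every schedule with frequencies $\rho$, some page has $L_i\ge cT^{-4/3}$ and $J_i\ge cT^{-2/3}$.*

The instance in part a occupies at most three octaves. *Theorem 1* is therefore tight up to constants when $q$ is bounded, and up to the factor $\log(1/\eta)$ in general.

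**Corollary 4.** *For all rates $\rho$ and every $D\ge C$, some schedule of discrepancy at most $D$ has, for every page and all change rates,*

$$L_i\le C\left(D^{-4}\log^4D+\rho_i^{4/3}\right).$$

The earliest-deadline-first rule has discrepancy at most 1. By *Theorem 3a*, it can cost a page of period about $T$ a constant fraction of its freshness, however large $T$ is. By *Corollary 4* with $D$ large, another schedule with the same frequencies costs every such page only $O(T^{-4/3})$.

These statements concern individual pages. The slow pages in *Theorem 3a* carry little of the total utility, so the result is consistent with the experiments in ref. 2. *Theorem 1* is an existence result, and its gap bound is informative only for periods above an absolute constant.

**Algorithm 1: Balanced Clocks** (the notation is defined under *Proofs*)

```
Input: p(1), ..., p(H) and η.
Output: A solution of Problem 2.
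1. θ ← η/50. Give page i the phase P_i + u_i(P_i), all signs undecided.
2. for s = 1 to S, and for each parity of b, do
3.    Compute the functions f_{i,b} at times 0, ..., H.
4.    Run the Gram–Schmidt walk on their dyadic increments
      until the signs it returns satisfy Eq. 7. Fix these signs.
5. Match polls to slots as in Claim 5.
6. Fill unmatched slots arbitrarily and return slots 1, ..., H.
```

**Proofs.** We first relate gaps to freshness. Fix a page, drop its index, and let $t_1<\dots<t_N$ be its polls up to slot $H$. Put $t_0=0$ and $t_{N+1}=H+1$, and define

$$g_k=t_{k+1}-t_k,\qquad d_k=g_k/T-1,\qquad Q=1+\sum_{k=0}^N\min\{d_k^2,|d_k|\}.\qquad\textbf{[1]}$$

Let $\beta(g)=h(T)+h'(T)(g-T)-h(g)$. The expected fresh time up to $H$ is $\sum_kh(g_k)+O(1)$. If $N=\rho H+o(H)$, it follows that

$$L=\limsup_{H\to\infty}\frac{\sum_k\beta(g_k)}{\rho Hh(T)}.$$

Since $|h''|$ is decreasing, so is $\beta(g)/(g-T)^2$, and its value at $g=0$ is at most $h(T)/T^2$. When $\Delta=\rho$ we also have $\beta(g_k)=Te^{-1}(e^{-d_k}-1+d_k)\ge cT\min\{d_k^2,|d_k|\}$. Hence

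$$L\le J^2\ \text{ always},\qquad Q\le(CL+o(1))\rho H\ \text{ if }\Delta=\rho.\qquad\textbf{[2]}$$

*Corollary 4* follows from the first inequality and *Theorem 1*, with $\eta$ a large constant times $D^{-2}\log^2D$.

*Drifting offsets.* Fix a tolerance $0<\theta\le1/100$ and put

$$S=\lceil\log_2(1/\theta)\rceil,\qquad R_s=2^{1-0.9s}/\theta\quad(1\le s\le S).$$

Then $2^{-S}\le\theta$ and $R_s\ge1$. Let $\chi$ be the continuous function that equals 1 on $[-\frac12,\frac12]$, vanishes outside $(-1,1)$, and is linear on the two remaining intervals. Signs $\varepsilon_{s,b}=\pm1$ define an *offset*

$$u(z)=\sum_{s=1}^S2^{-s-1}\sum_{b\in\mathbb Z}\varepsilon_{s,b}\,\chi(z/R_s-b).\qquad\textbf{[3]}$$

We call $s$ the *level* of a sign. At each level and almost every $z$, at most two terms are nonzero and at most one has nonzero slope. Therefore

$$|u|<1,\qquad|u'|\le\sum_s2^{-s}/R_s\le7\theta,\qquad\textbf{[4]}$$

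and the same holds for the sum over any subset of the levels.

Each page will have its own offset $u_i$, a *clock* $\psi_i(t)$, and a *phase*

$$\phi_i(t)=\psi_i(t)+u_i(z_i(t)).$$

We specify $\psi_i$ and $z_i$ later, always so that $\phi_i$ is continuous and nondecreasing for all signs. Poll $(i,k)$ is due in the *window* of times $t$ with $|\phi_i(t)-k|\le2^{-S-1}$. To count polls, let $U$ be uniform on $[-2^{-S-1},2^{-S-1}]$ and set

$$\Gamma(x)=\mathbb E\lfloor x+U\rfloor+\tfrac12.$$

This continuous function has slope $2^S$ within distance $2^{-S-1}$ of the integers and is flat elsewhere. It satisfies $\Gamma(x+1)=\Gamma(x)+1$ and $|\Gamma(x)-x|\le\frac12$.

If all signs are independent and uniform, then

$$\mathbb E\,\Gamma(\phi_i(t))=\psi_i(t)\quad\text{for every }t.\qquad\textbf{[5]}$$

To see this, fix $t$ and select at each level one term of Eq. **3** with $\chi=1$. The selected terms and $U$ add up to a uniform variable $Y$ on $[-\frac12,\frac12]$, and $\mathbb E\lfloor x+Y\rfloor=x-\frac12$ for all $x$. The other terms are independent of $Y$ and have mean zero.

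We fix the signs in $2S$ *rounds*, in increasing order of $s$, with one round for even $b$ and one for odd $b$. Signs not yet fixed remain random. For the sign $\varepsilon_{i,b}$ of page $i$ in the current round, let

$$f_{i,b}(t)=\tfrac12\,\mathbb E[\Gamma(\phi_i(t))\mid\varepsilon_{i,b}=1]-\tfrac12\,\mathbb E[\Gamma(\phi_i(t))\mid\varepsilon_{i,b}=-1].$$

Then $|f_{i,b}|\le\frac12$, and $f_{i,b}$ vanishes outside the *block* $\{t:|z_i(t)/R_s-b|<1\}$. A page's blocks in one round are disjoint, so $\phi_i(t)$ depends on at most one sign of that round. Fixing the round thus adds exactly $\sum_b\varepsilon_{i,b}f_{i,b}(t)$ to the expectation of $\Gamma(\phi_i(t))$. By Eq. **5**, once all signs are fixed,

$$\sum_i\big(\Gamma(\phi_i)-\psi_i\big)=\sum_{\text{rounds}}\ \sum_{i,b}\varepsilon_{i,b}f_{i,b}.\qquad\textbf{[6]}$$

*From phases to slots.* In the next claim, pages may have different tolerances, and we write $\Gamma_i$ accordingly. The time axis is either $[0,H]$ or $\mathbb R$. In the latter case we assume $\phi_i(t)\to\pm\infty$ as $t\to\pm\infty$. Let $\Phi=\sum_i\Gamma_i(\phi_i)$. Call a poll *complete* if $\Gamma_i(\phi_i)$ increases by 1 on its window. Call a slot $m\in\mathbb Z$ *complete* if $[m-1,m]$ lies in the range of $\Phi$.

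**Claim 5.** *There is a matching of polls to slots that covers all complete polls and all complete slots, such that a poll matched to $m$ has a time $y$ in its window with $|m-\Phi(y)|\le1$.*

*Proof:* Let $\nu_{i,k}$ be the Stieltjes measure of $\Gamma_i(\phi_i)$ restricted to the window of $(i,k)$. These measures sum to $d\Phi$, whose image under $\Phi$ is Lebesgue measure on the range of $\Phi$. Join $(i,k)$ to $m$ with weight $\nu_{i,k}\{m-1<\Phi\le m\}$ whenever this is positive. The resulting graph is locally finite. The total weight at a vertex is at most 1, with equality at complete vertices.

By Hall's theorem for locally finite graphs, the complete polls can be mapped injectively to neighboring slots, and the complete slots to neighboring polls. The two maps form disjoint directed paths and even cycles. Take alternate edges in each, beginning at the initial vertex if there is one. Only a terminal vertex can remain unmatched, and such a vertex is not complete. □

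*Proof of Theorem 2:* Take $\theta=\eta/50$ and $\psi_i=z_i=P_i$ on $[0,H]$. We use the Gram–Schmidt walk (ref. 11). Given vectors $v_l$ of Euclidean norm at most 1, it samples signs in polynomial time so that $\mathbb E\exp\langle w,\sum_l\varepsilon_lv_l\rangle\le\exp(20\|w\|_2^2)$ for every $w$.

Consider a round of level $s$. On its block, $f_{i,b}$ is half the difference of two nondecreasing functions, each of which grows by at most $2R_s+3$. Its total variation is thus at most $5R_s$. Encode it by its value at 0 and its increments over all intervals $(a2^j,(a+1)2^j]\subset(0,H]$ with integers $a,j\ge0$. The entries have absolute value at most 1, and for each $j$ their absolute values sum to at most $5R_s$. The squared norm of this vector is therefore at most $CR_s\log H$.

The value at an integer time is a sum of at most $C\log H$ coordinates. By the subgaussian bound and a union bound, with probability at least $\frac12$ the sampled signs satisfy

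$$\max_{t=0,\dots,H}\Big|\sum_{i,b}\varepsilon_{i,b}f_{i,b}(t)\Big|\le C\sqrt{R_s}\,\log^{3/2}H.\qquad\textbf{[7]}$$

Now $\sum_iP_i(t)=t$ and $\sum_s\sqrt{R_s}\le C\theta^{-1/2}$. By Eq. **6** and the monotonicity of $\Phi$, there is an integer $D_1\le C\eta^{-1/2}\log^{3/2}H$ with $|\Phi(y)-y|\le D_1-1$ on $[0,H]$. In *Claim 5*, every slot in $[D_1,H-D_1]$ is then complete, and a poll $(i,k)$ matched to $m$ has

$$|m-y|\le D_1,\qquad|P_i(y)-k|\le2.$$

Set $D=3D_1+7$, and note that $P_i$ is 1-Lipschitz. Polls of $i$ matched to slots $1,\dots,t$ have $-2\le k\le P_i(t)+D_1+2$. Every $k$ with $D_1+3\le k\le P_i(t)-D_1-3$ gives a complete poll matched to one of these slots. At most $2D_1$ slots are filled arbitrarily, so condition *i* holds.

By Eq. **4**, increments of $\phi_i$ are within a factor $1\pm7\theta$ of those of $P_i$. In condition *ii*, the phase grows by more than $1+\theta$ on $[t,t']$. This interval therefore contains the window of a complete poll, whose slot is within $D_1$ of it. In condition *iii*, both slots are matched, and the phases at the corresponding times $y,y'$ differ by at least $1-\theta$. Hence $|P_i(y')-P_i(y)|\ge(1-\theta)/(1+7\theta)\ge1-\eta$.

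Each round involves $O(H+n)$ signs. Each value $f_{i,b}(t)$ is an average over at most $4^S\le4\theta^{-2}$ sign patterns. The phases are piecewise linear with polynomially many pieces, so the matching can also be found with polynomially many operations. □

For *Theorem 1* we must remove the dependence on $H$. We must also make the counting error of slow pages vary little over the period of a fast page. Both are achieved by balancing in the norm

$$\|f\|_*=\sup_x|f(x)|+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|^{2/5}}.$$

**Claim 6.** *Let $R,s\ge1$, and let $f_1,\dots,f_M$ be 3-Lipschitz functions on $\mathbb R$ with $|f_l|\le1$. Suppose that all vanish outside a common interval of length $2^{s+1}R$, and that each vanishes outside some union of at most $200R$ unit intervals. Then there are signs with $\|\sum_l\varepsilon_lf_l\|_*\le Cs\sqrt R$.*

*Proof:* We use the partial coloring theorem of Lovett and Meka (ref. 12, theorem 4 of the arXiv version, letting its accuracy parameter tend to 0). Let $x_0\in[-1,1]^m$, and let finitely many vectors $v\in\mathbb R^m$ have thresholds $\lambda_v\ge0$ with $\sum_ve^{-\lambda_v^2/16}\le m/16$. Then some $x\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle x-x_0,v\rangle|\le\lambda_v\|v\|_2$ for all $v$.

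Form a matrix with one column per function. Its rows of depth 0 are the values at the integers. Its rows of depth $j\ge1$ are the increments over dyadic intervals of length $2^{-j}$. At depth $j$:

- there are at most $CR2^{s+j}$ nonzero rows;
- every entry has absolute value at most $3\cdot2^{-j}$;
- every column has at most $CR2^j$ nonzero entries.

If a combination of the columns is at most $B2^{-2j/5}$ in absolute value in every row of depth $j$, for all $j$, then summing along dyadic approximations shows that the corresponding function has norm at most $CB$.

Start with all coefficients zero, and apply partial coloring repeatedly to the $m$ coefficients not yet equal to $\pm1$. In one step we allow a row of depth $j$ to change by $B2^{-2j/5}$. This is automatic for large $j$, so only finitely many rows matter. For a row $v$ with $m_v\ge1$ nonzero entries among the $m$ remaining columns, it suffices to take $\lambda_v=B2^{3j/5}/(3\sqrt{m_v})$.

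At depth $j$ we have $\sum_vm_v\le CmR2^j$ and $m_v\le m$. Using $e^{-y}\le1/y$ and $e^{-y}\le2/y^2$ gives

$$\sum_{v\text{ of depth }j}e^{-\lambda_v^2/16}\le Cm\,2^{-j/5}\min\Big\{\frac R{B^2},\frac{mR}{B^4}\Big\}.$$

Thus both $B=C\sqrt R$ and $B=C(mR)^{1/4}$ are admissible.

If $m$ exceeds a large constant times $R2^s$, we can do better. Choose $j_0$ with $2^{j_0}\ge cm/(R2^s)$ such that at most $m/32$ nonzero rows have depth at most $j_0$, and give those rows threshold zero. The deeper rows contribute at most $m/32$ when $B=C\sqrt R\,2^{-j_0/10}$. In all cases we may therefore take

$$B=C\sqrt R\,\min\big\{1,\ (m/R)^{1/4},\ (R2^s/m)^{1/10}\big\}.$$

Since $m$ at least halves in every step, these values sum to at most $Cs\sqrt R$. □

**Claim 7.** *Let $T\ge1$ and $0<\theta\le1/100$. Suppose that finitely many pages have Lipschitz clocks on $\mathbb R$ with $1/(4T)\le\psi_i'\le2/T$, and let $z_i(t)=t/T$. The signs can be chosen so that $V=\sum_i(\Gamma(\phi_i)-\psi_i)$ satisfies*

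$$|V(t)|\le C\theta^{-1/2},\qquad|V(t)-V(t')|\le C\theta^{-1/2}\big(|t-t'|/T\big)^{2/5}.\qquad\textbf{[8]}$$

*Proof:* Consider a round of level $s$ and one block $b$, which is now the same interval for all pages. We check that the functions $f_{i,b}$ satisfy the hypotheses of *Claim 6* in the variable $x=2^st/T$, with $R=R_s$. In this variable the block has length $2^{s+1}R_s$.

Let $\phi_i^\circ$ be $\psi_i$ plus the levels of the offset before $s$. By Eq. **4**, both $\phi_i$ and $\phi_i^\circ$ have slopes in $[0.18/T,2.07/T]$. The remaining levels and $U$ total less than $2^{1-s}$ in absolute value. Hence $f_{i,b}(t)=0$ unless $\phi_i^\circ(t)$ is within $2^{1-s}$ of an integer. At most $8R_s$ integers arise on the block, and each gives an interval of length at most 23 in $x$. This proves the support condition.

For the Lipschitz condition, fix all signs of level at most $s$ and a time $t$. At each later level select a term with $\chi=1$, and condition on the unselected signs. Then $\phi_i(t)$ is uniform on a progression of $2^{S-s}$ points with spacing $2^{-S}$. At most one of these points is at distance less than $2^{-S-1}$ from $\mathbb Z$, so $\mathbb E\,\Gamma'(\phi_i(t))\le2^s$. Integrating in $t$ shows that $\mathbb E\,\Gamma(\phi_i)$, given the signs of level at most $s$, is 3-Lipschitz in $x$. The same follows for $f_{i,b}$.

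Apply *Claim 6* to every block of the round. The blocks are disjoint, so their combined contribution has norm at most $Cs\sqrt{R_s}$ in the variable $x$. Passing to the variable $t/T$ costs at most a factor $2^{2s/5}$. By Eq. **6**, it remains to note that

$$\sum_ss\sqrt{R_s}\,2^{2s/5}\le C\theta^{-1/2}\sum_ss\,2^{-s/20}\le C\theta^{-1/2}.\qquad\square$$

*Proof of Theorem 1:* Let $r_1<\dots<r_q$ be the occupied octaves. We apply *Claim 7* to octave $r$ with $T=2^r$ and

$$\theta_r=\tfrac1{100}\max\{\eta,2^{-2r/3}\},$$

and call the resulting error $V_r$. For an empty octave put $V_r=0$. To keep these errors from accumulating, we treat the octaves from slowest to fastest, and let one page in each absorb errors of much slower octaves.

*Choice of clocks.* Let $\Lambda=\lceil\frac32\log_2(1/\eta)\rceil+\Lambda_0$, where $\Lambda_0$ is a large absolute integer. Define

$$W_r=\sum_{r'\ge r+\Lambda}V_{r'},\qquad\overline W_r(t)=2^{-r-\Lambda}\int_t^{t+2^{r+\Lambda}}W_r(y)\,dy.$$

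Since $\theta_{r'}\ge\eta/100$, Eq. **8** and a geometric sum show that $W_r$ changes by at most $C\eta^{-1/2}$ over distances up to $2^{r+\Lambda}$. Consequently,

$$|\overline W_r-W_r|\le C\eta^{-1/2},\qquad|\overline W_r'|\le C\eta^{-1/2}2^{-r-\Lambda},\qquad\textbf{[9]}$$

with $C$ independent of $\Lambda$.

Put $A_l=\overline W_{r_l}-\overline W_{r_{l+1}}$ for $l<q$, and $A_q=\overline W_{r_q}=0$. One page of octave $r_l$ receives the clock $\psi_i(t)=\rho_it-A_l(t)$, and the others receive $\psi_i(t)=\rho_it$. The function $A_l$ depends only on octaves already treated. For $\Lambda_0$ large, Eq. **9** gives $|A_l'|\le\theta_{r_l}\rho_i$. Thus *Claim 7* applies, and the induction continues.

Write $D_0=\eta^{-1/2}\min\{q,\Lambda\}$. The difference $W_{r_l}-W_{r_{l+1}}$ is a sum over the occupied octaves in $[r_l+\Lambda,r_{l+1}+\Lambda)$. Each of these is at least $r_{l+1}$, so there are at most $\min\{q,\Lambda\}$ of them. By Eqs. **8** and **9**, $|A_l|\le CD_0$.

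*The total count.* The functions $A_l$ telescope, which gives

$$\Phi(t)=t+\sum_rV_r(t)-\overline W_{r_1}(t).$$

At most $\min\{q,\Lambda\}$ occupied octaves are missing from $W_{r_1}$, so

$$|\Phi(t)-t|\le CD_0.\qquad\textbf{[10]}$$

We also have $\theta_r^{-1/2}\le10\cdot2^{r/3}$. By Eq. **8**, over a distance at most $\ell$, where $\ell\ge1$, any sum of distinct $V_r$ changes by at most

$$C\sum_{r\ge0}2^{r/3}\min\{1,(\ell/2^r)^{2/5}\}\le C\ell^{1/3}.$$

Here we used $2/5>1/3$. Averaging translates preserves this bound, so

$$|\Phi(t')-\Phi(t)-(t'-t)|\le C(1+|t'-t|)^{1/3}.\qquad\textbf{[11]}$$

*The schedule.* On the time axis $\mathbb R$ all polls and slots are complete. *Claim 5* therefore gives a schedule on $\mathbb Z$, which we restrict to the positive slots. Fix a page $i$ of octave $r$ and write $\theta=\theta_r$. Its poll $k$ occupies a slot $m_k$, where

$$|m_k-\Phi(y_k)|\le1,\qquad|\phi_i(y_k)-k|\le\theta/2.$$

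Since $|\phi_i(t)-\rho_it|\le CD_0$, Eq. **10** gives $|\rho_im_k-k|\le CD_0$ for all $k$. Counting the $k$ with $0<m_k\le t$ yields $|N_i(t)-\rho_it|\le CD_0$, the stated discrepancy.

Next, $|\phi_i'-\rho_i|\le\theta\rho_i+7\theta2^{-r}\le15\theta\rho_i$, and hence $|y_{k+1}-y_k-T_i|\le20\theta T_i$. By Eq. **11**,

$$|m_{k+1}-m_k-T_i|\le E,\qquad\text{where }E=\eta T_i+CT_i^{1/3}.$$

If $E<T_i$, the $m_k$ increase and their differences are the gaps. If $E\ge T_i$, the sequence $m_k$ runs from $-\infty$ to $\infty$ with upward steps of at most $T_i+E$. Every gap then lies in $(0,T_i+E]$ and is again within $E$ of $T_i$. □

## The Cost of Low Discrepancy

A page polled at nearly equal gaps produces a narrow spectral line at its own rate. If $K$ pages have well-separated rates, their lines cannot cancel, and their combined count fluctuates by order $\sqrt K$. The remaining pages must absorb this fluctuation.

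Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. We use the inequality of Montgomery and Vaughan (ref. 13): if the reals $y_k$ are pairwise at least $\ell$ apart, then for every interval $I$,

$$\Big(|I|-\frac1\ell\Big)\sum_k|a_k|^2\le\int_I\Big|\sum_ka_ke(\xi y_k)\Big|^2d\xi\le\Big(|I|+\frac1\ell\Big)\sum_k|a_k|^2.\qquad\textbf{[12]}$$

Fix the first $H$ slots and recall Eq. **1**. Call the poll $t_k$ of page $i$ *good* if $|d_{k-1}|\le1/4$, and *bad* otherwise. The page has at most $16Q_i$ bad polls, and its good polls are at least $3T_i/4$ apart. Let $G_i(\xi)=\sum_{t_k\text{ good}}e(\xi t_k)$.

**Claim 8.** *If $T/2\le T_i\le T$, then $\int_0^{2/T}|1-e(\xi T_i)|^2|G_i(\xi)|^2\,d\xi\le CQ_i/T$.*

*Proof:* In $(1-e(\xi T_i))G_i(\xi)$, pair $e(\xi t_{k+1})$ with $-e(\xi(t_k+T_i))$ whenever $t_k$ and $t_{k+1}$ are both good. The unpaired terms form two separated families, each of size at most $16Q_i+1$, and Eq. **12** bounds their contribution. Each pair equals

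$$2\pi\sqrt{-1}\,\xi T_id_k\int_0^1e\big(\xi[(1-v)(t_k+T_i)+vt_{k+1}]\big)\,dv.$$

For fixed $v$, the bracketed points are at least $3T_i/4$ apart. Moreover, $\xi T_i\le2$, and $\sum d_k^2\le Q_i$ over the pairs. Apply Eq. **12** for each $v$, followed by Minkowski's inequality. □

For integers $K\ge1$ and $T\ge4K$, introduce $K$ *test pages* with rates

$$\rho_j=\frac1T\Big(1+\frac j{10K}\Big),\qquad j=1,\dots,K.$$

Their total rate $\sigma$ is at most $1.1K/T$. Let $\|\cdot\|$ denote the $L^2$ norm on $I=[1/T,1.2/T]$.

**Claim 9.** *There is an absolute $c_1>0$ for which the following holds. Suppose that $Q_j\le\gamma^2\rho_jH$ for every test page, where $0<\gamma\le c_1/K$. Then*

$$\Big\|\sum_{j=1}^KG_j\Big\|\ge\frac{\sqrt{KH}}{5T}.\qquad\textbf{[13]}$$

*If also $|\sum_{j\le K}N_j(t)-\sigma t|\le D$ for all $t\le H$, where $D\ge1$, then $D\ge c\sqrt K$.*

*Proof:* Since $Q_j\ge1$, the hypothesis implies

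$$\sqrt T\le2\gamma\sqrt H.\qquad\textbf{[14]}$$

For page $j$, the intervals $g_k$ with $|d_k|>1/4$ have total length at most $20Q_jT_j\le20\gamma^2H$. Every other interval has length at most $5T_j/4$ and, unless it is the last one, ends in a good poll. For $c_1$ small, the page thus has at least $\rho_jH/2$ good polls.

Let $I_j=[\rho_j/4,7\rho_j/4]$, so that $I\subset I_j\subset[0,2/T]$. The lower bound in Eq. **12** gives

$$\int_{I_j}|G_j|^2\ge\Big(\frac32-\frac43\Big)\rho_j\cdot\frac{\rho_jH}2\ge\frac H{12T^2}.$$

On $I_j$ we have $|1-e(\xi T_j)|\ge cT|\xi-\rho_j|$. With $w_j(\xi)=KT|\xi-\rho_j|$, *Claim 8* yields

$$\int_{I_j}w_j^2|G_j|^2\le CK^2\gamma^2H/T^2\le Cc_1^2H/T^2.\qquad\textbf{[15]}$$

The intervals $B_j=\{w_j<1/20\}$ are disjoint and lie in $I$. For $c_1$ small, the last two displays give $\int_{B_j}|G_j|^2\ge H/(16T^2)$. Hence

$$\Big\|\sum_jG_j\mathbf 1_{B_j}\Big\|\ge\frac{\sqrt{KH}}{4T}.$$

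For each $\xi$ we have $\sum_{j:\,\xi\notin B_j}w_j(\xi)^{-2}\le C$. By Cauchy–Schwarz and Eq. **15**, $\|\sum_jG_j\mathbf 1_{I\setminus B_j}\|\le Cc_1\sqrt{KH}/T$. This proves Eq. **13** when $c_1$ is small enough.

For the second assertion we may assume $D\le K$. Let $Z(t)=\sum_{j\le K}N_j(t)-\sigma t$. Summation by parts expresses the sum of $e(\xi t)$ over all polls of test pages as

$$\sigma\sum_{t=1}^He(\xi t)+Z(H)e(\xi(H+1))+(1-e(\xi))\sum_{t=1}^HZ(t)e(\xi t).$$

On $I$ the first two terms have absolute value at most $CK$. By Eq. **14**, their norm is at most $CK/\sqrt T\le C\sqrt H/T$. By Parseval's identity, the third has norm at most $CD\sqrt H/T$.

It remains to remove the bad test polls, of which there are at most $CK\gamma^2H/T$. Any $T$ consecutive slots contain at most $\sigma T+2D\le4K$ test polls. The bad ones therefore split into $4K$ families, each $T$-separated. By Eq. **12** and Cauchy–Schwarz, their exponential sum has squared norm at most

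$$4K\cdot\frac CT\cdot\frac{K\gamma^2H}T\le\frac{CH}{T^2}.$$

Altogether $\|\sum_jG_j\|\le CD\sqrt H/T$. Comparing with Eq. **13** gives $D\ge c\sqrt K$. □

*Proof of Theorem 3:* By Eq. **2**, it suffices to prove the bounds on the losses.

For part a, let $K=\lceil C_1D^2\rceil$ with $C_1$ large, and add to the test pages one page of rate $1-\sigma$. Its discrepancy bound says exactly that $|\sum_{j\le K}N_j(t)-\sigma t|\le D$. Suppose that every test page has loss below a sufficiently small constant times $K^{-2}$. By Eq. **2**, *Claim 9* applies for large $H$ and gives $D\ge c\sqrt K$, contrary to the choice of $C_1$.

For part b, let $K=\lfloor T^{2/3}\rfloor$ and divide the rate $1-\sigma$ equally among $\lceil T/2\rceil$ *filler pages*. For large $T$ their common period lies in $[T/2,0.6T]$. Suppose that every page has loss at most $c_2T^{-4/3}$. For large $H$, Eq. **2** gives $Q_i\le\gamma^2\rho_iH$ for all pages, with $\gamma=C\sqrt{c_2}\,T^{-2/3}$. If $c_2$ is small, then $\gamma\le c_1/K$, so Eqs. **13** and **14** hold. Every slot holds exactly one poll, so

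$$\sum_{j\le K}G_j=\sum_{t=1}^He(\xi t)-\sum_{i\text{ filler}}G_i-\sum_{t\text{ bad}}e(\xi t).$$

Each term on the right has norm at most $C\gamma\sqrt H$:

- The geometric sum has norm at most $C\sqrt T$, and Eq. **14** applies.
- A filler has $|1-e(\xi T_i)|\ge1$ on $I$, so *Claim 8* gives $\|G_i\|\le C\gamma\sqrt H/T$. There are at most $T$ fillers.
- There are at most $16\sum_iQ_i\le16\gamma^2H$ bad polls, and Parseval's identity applies.

Eq. **13** now gives $\gamma\ge c\sqrt K/T\ge cT^{-2/3}$, a contradiction when $c_2$ is small. □

*Remark 10 (the exponent in Theorem 2):* Use the rates of *Theorem 3a* in every slot, with $K$ large, $T=K^2$, $H=K^5$, and $\eta=c_3/K$. Suppose that *Problem 2* has a solution with $D\le\sqrt K$. By conditions *ii* and *iii*, a test page has $|d_k|\le\eta+CD/T$ for all but $2D+2$ indices, and $|d_k|\le1$ for the rest. Hence

$$Q_j\le2D+3+C(\eta+D/T)^2H/T\le(c_1/K)^2\rho_jH$$

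when $c_3$ is small. *Claim 9* then gives $D\ge c\sqrt K$. Every solution therefore has $D\ge c\eta^{-1/2}$, while $\log H=O(\log(1/\eta))$. Thus the exponent $1/2$ in *Theorem 2* is optimal. We have not determined the best logarithmic factors in *Theorems 1* and *2*.

---

1. Cho J, Garcia-Molina H (2003) Effective page refresh policies for web crawlers. *ACM Trans Database Syst* 28:390–426.
2. Azar Y, Horvitz E, Lubetzky E, Peres Y, Shahaf D (2018) Tractable near-optimal policies for crawling. *Proc Natl Acad Sci USA* 115:8099–8103.
3. Tijdeman R (1980) The chairman assignment problem. *Discrete Math* 32:323–330.
4. Angel O, Holroyd AE, Martin JB, Propp J (2009) Discrete low-discrepancy sequences. arXiv:0910.1077.
5. Kempe D, Schulman LJ, Tamuz O (2018) Quasi-regular sequences and optimal schedules for security games. *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1611.07169.
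6. Frisch J, Hann-Caruthers W, Vahidi Ferdowsi P (2019) Quasi-regular sequences. arXiv:1909.13320.
7. Fetik F (2026) Pinwheel density for large minimum periods and Bamboo Garden Trimming. arXiv:2612.50834.
8. Kleinberg R, Immorlica N (2018) Recharging bandits. *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*, pp. 309–319.
9. Bansal N, Charikar M, Krishnaswamy R, Li S (2014) Better algorithms and hardness for broadcast scheduling via a discrepancy approach. *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, pp. 55–71.
10. Newman M (1971) Roots of unity and covering sets. *Math Ann* 191:279–282.
11. Bansal N, Dadush D, Garg S, Lovett S (2019) The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Theory Comput* 15(21):1–27.
12. Lovett S, Meka R (2015) Constructive discrepancy minimization by walking on the edges. *SIAM J Comput* 44:1573–1582. arXiv:1203.5747.
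13. Montgomery HL, Vaughan RC (1974) Hilbert's inequality. *J London Math Soc (2)* 8:73–82.
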